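# A short proof of the finite element error estimate for state-constrained semilinear elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a tracking-type problem for a monotone semilinear elliptic equation on a convex polygon or polyhedron in $\mathbb R^n$, $n=2,3$. The control is distributed and unconstrained, and the state obeys a pointwise lower bound on an interior set. Neitzel, Pfefferer and Rösch proved that linear finite elements on quasi-uniform meshes approximate every local solution with quadratic growth to order $h^{2-n/2-\varepsilon}$ in $L^2$. We give a short proof of this theorem. A change of variables makes the state constraint affine, and one comparison of objective values then gives the rate. The proof needs neither Lagrange multipliers nor derivatives of the nonlinearity, and the required interior maximum norm estimate is proved directly. The theorem thereby extends to monotone, locally Lipschitz nonlinearities. For $n=3$ we also remove $\varepsilon$.

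**Keywords:** optimal control, state constraints, semilinear elliptic equation, finite elements, quadratic growth

**AMS subject classification:** 49J20, 49M25, 65N15, 65N30

## 1 Introduction

This paper concerns the finite element approximation of the nonconvex problem

$$\text{Minimize } J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1a}$$

subject to the state equation

$$-\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1b}$$

and the state constraint

$$y\ge y_c\ \text{ on }\bar\Omega_0. \tag{1.1c}$$

We call it Problem $(\mathbb P)$. Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a convex polygon or polyhedron, and $\bar\Omega_0\subset\Omega$. Assumption 1 below lists the conditions on the data.

For linear state equations, Deckelnick and Hinze [9] and Meyer [17] obtained the order $h^{2-n/2-\varepsilon}$ for the control. Casas, Mateos and Vexler [6] reached $h|\ln h|$ under additional assumptions on the data. Neitzel, Pfefferer and Rösch [19, Theorem 10] established the order $h^{2-n/2-\varepsilon}$ for $(\mathbb P)$, at every local solution with quadratic growth. Other results for semilinear equations have different hypotheses. A preprint of Vierling [23] works with strict complementarity and a second order condition. Ahmad Ali, Deckelnick and Hinze [1] treat global minima in two dimensions under a smallness condition on the adjoint state, using bounded discrete multipliers and an interior estimate from [19].

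The proof in [19] has two passes. The first uses Taylor expansions of the control-to-state operators and error estimates for the semilinear and linearized equations, and gives the order $h^{1-n/4}$. A discrete optimality system is then derived and its multipliers are bounded. By the $W^{1,\sigma}$-stability of the Ritz projection, the discrete controls are bounded in $W^{1,\sigma}(\Omega)$, $\sigma<n/(n-1)$. The second pass combines this with negative norm estimates to improve the order. The argument also draws on the regularity theory of Jerison and Kenig and on the interior estimates of Schatz and Wahlbin [21].

We prove the same theorem without these tools, by means of two observations.

- In the variable $w=u-d(\cdot,y)$, the state is $Sw$ and the discrete state is $S_hw$, where $S$ and $S_h$ are the continuous and discrete Poisson solvers. Both state constraints become affine. Feasibility is restored, in either direction, by adding a multiple of one fixed function.
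- The discrete minimizer $w_h$ needs no regularity. If $\bar w$ is the continuous solution, then
$$(S-S_h)w_h=(S-S_h)\bar w+(S-S_h)(w_h-\bar w).$$
The last term is pointwise at most $ch^{2-n/2}\|w_h-\bar w\|_{L^2(\Omega)}$, and quadratic growth absorbs it.

It remains to bound the error $(S-S_h)\bar w$ of a single Poisson problem on $\bar\Omega_0$. We do this in Lemmas 2 and 3. Apart from the solvability of the state equations and basic facts on Sobolev spaces, the main result, Theorem 1, uses only the textbook estimates (2.2)–(2.4) and (3.1)–(3.3).

Several ideas are taken from earlier work. The comparison of two feasible points under quadratic growth is the strategy of [19]; see also Falk [10], Meyer [17], and Bonnans and Shapiro [2]. Localization to a ball follows Casas and Tröltzsch [7], and minimizing over undiscretized controls is due to Hinze [14]. For linear equations, elimination of the control in favor of the state is used by Liu, Gong and Yan [16], Brenner and Sung [5], and Brenner, Gedicke and Sung [4]. That line of work, which uses the continuous multiplier, contains the closest precedents of our two observations. A similar splitting and absorption appears in [3, Section 3], and the correction of a Ritz projection by a cutoff function appears, for example, in [15, Lemma 5.3]. Finally, Lemma 3 is an estimate of known type, and its proof is a simple case of the weighted norm method of Natterer [18], Nitsche [20], and Frehse and Rannacher [11].

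Sections 2–4 contain the complete proof. Sections 5 and 6 are short complements.

## 2 Analysis of Problem $(\mathbb P)$

### 2.1 General setting

We write $V:=H_0^1(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $\|\cdot\|_{\infty,\Omega_0}$ is the maximum norm on $\bar\Omega_0$. Generic constants $c$ may depend on the data, on the local solution under consideration, and on fixed exponents, but never on the mesh size.

**Assumption 1.**

- *$\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polygonal or polyhedral domain, and $\Omega_0$ is a nonempty open set with $\bar\Omega_0\subset\Omega$.*
- *$\nu>0$, $y_d\in L^2(\Omega)$, and $y_c\in C(\bar\Omega_0)$.*
- *$d\colon\Omega\times\mathbb R\to\mathbb R$ is measurable in the first variable and nondecreasing in the second, and $d(\cdot,0)\in L^\infty(\Omega)$. For every $M>0$ there is $L_M$ such that, for almost all $x$,*
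$$|d(x,s)-d(x,t)|\le L_M|s-t|\qquad\text{if }|s|,|t|\le M. \tag{2.1}$$

These conditions hold in the setting of [19], where $y_c$ is constant and $d$ is twice differentiable.

### 2.2 The control-to-state operator

For $w\in L^2(\Omega)$, let $Sw\in V$ solve $-\Delta Sw=w$. We use three classical estimates:

$$\|Sw\|_{H^2(\Omega)}\le c\|w\|, \tag{2.2}$$

$$\|Sw\|_\infty\le c\|w\|_q\qquad\text{for } n/2<q\le2, \tag{2.3}$$

$$\|\nabla^2Sw\|_{L^p(\Omega_1)}\le c\|w\|_p\qquad\text{for } 2\le p<\infty,\ \ \bar\Omega_1\subset\Omega. \tag{2.4}$$

The first is $H^2$-regularity on convex domains [13, Theorem 3.2.1.2]; in particular, $Sw\in C(\bar\Omega)$. The second is [12, Theorem 8.16]. The third is the Calderón–Zygmund estimate [12, Theorem 9.9], since $Sw$ differs from a Newtonian potential by a harmonic function.

It is standard that (1.1b) has a unique weak solution $G(u)\in V\cap C(\bar\Omega)$ for each $u\in L^2(\Omega)$, cf. [22, Chapter 4]. Indeed, monotone operator theory applies when $d$ is truncated in its second variable. The comparison bound $|y|\le S|u-d(\cdot,0)|$ shows that a sufficiently high truncation is inactive. Testing the difference of two state equations with the difference of the states, and using the monotonicity of $d$, gives

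$$\|G(u_1)-G(u_2)\|\le c\|u_1-u_2\|. \tag{2.5}$$

Now define

$$\Phi\colon L^2(\Omega)\to L^2(\Omega),\qquad \Phi(w):=w+d(\cdot,Sw).$$

The state equation shows that $G(\Phi(w))=Sw$, and that $\Phi$ is bijective with inverse $u\mapsto u-d(\cdot,G(u))$.

### 2.3 The optimal control problem

Problem $(\mathbb P)$ consists in minimizing $f(u):=J(G(u),u)$ over

$$U_{\rm feas}:=\{u\in L^2(\Omega): G(u)\ge y_c\text{ on }\bar\Omega_0\}.$$

Throughout, we fix a local solution with quadratic growth.

**Assumption 2.** *We have $\bar u\in U_{\rm feas}$, and there are $\beta,\delta>0$ such that*

$$f(u)\ge f(\bar u)+\beta\|u-\bar u\|^2\qquad\text{for all }u\in U_{\rm feas}\text{ with }\|u-\bar u\|\le\delta. \tag{2.6}$$

Put $\bar y:=G(\bar u)$ and $\bar w:=\Phi^{-1}(\bar u)$, and let $B_r$ be the closed ball of radius $r$ about $\bar w$ in $L^2(\Omega)$. In the variable $w$, the objective and the feasible set are

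$$F(w):=f(\Phi(w))=J(Sw,\Phi(w)),\qquad K:=\{w\in L^2(\Omega): Sw\ge y_c\text{ on }\bar\Omega_0\}.$$

**Lemma 1.** *The maps $\Phi$ and $F$ are Lipschitz continuous on $B_1$. There are $r\in(0,\frac12]$ and $\gamma>0$ such that*

$$F(w)\ge F(\bar w)+\gamma\|w-\bar w\|^2\qquad\text{for all }w\in K\cap B_{2r}. \tag{2.7}$$

*Proof.* By (2.3), the functions $Sw$, $w\in B_1$, are uniformly bounded. Hence (2.1) shows that $\Phi$ is Lipschitz on $B_1$. So is $F$, because $J$ is Lipschitz on bounded subsets of $L^2(\Omega)^2$. By (2.1) and (2.5), every $w\in B_1$ satisfies

$$\|w-\bar w\|\le\|\Phi(w)-\bar u\|+c\|Sw-\bar y\|\le c\|\Phi(w)-\bar u\|.$$

Choose $r\le\frac12$ such that $\|\Phi(w)-\bar u\|\le\delta$ on $B_{2r}$, and apply (2.6) to $u=\Phi(w)$. □

### 2.4 Integrability of the optimal control

Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=2$ on $\bar\Omega_0$, and set $z:=-\Delta\zeta$. Thus

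$$Sz=2\quad\text{on }\bar\Omega_0. \tag{2.8}$$

The next lemma supplies all the regularity that Theorem 1 requires.

**Lemma 2.** *We have*

$$|(\bar u,v)|\le c\|Sv\|_\infty\qquad\text{for all }v\in L^2(\Omega). \tag{2.9}$$

*Consequently $\bar u,\bar w\in L^p(\Omega)$ for all $p<\infty$ if $n=2$, and for all $p<3$ if $n=3$.*

*Proof.* Given $v$, let $k:=\|Sv\|_\infty z-v$. Then $Sk\ge0$ on $\bar\Omega_0$ and $\|Sk\|\le c\|Sv\|_\infty$. For small $t>0$ we have $\bar w+tk\in K\cap B_{2r}$, and (2.1) gives

$$\Phi(\bar w+tk)=\bar u+tk+R_t,\qquad\|R_t\|\le ct\|Sk\|,$$

with $c$ independent of $v$ and $t$. Therefore

$$0\le F(\bar w+tk)-F(\bar w)=t(\bar y-y_d,Sk)+\nu(\bar u,tk+R_t)+O(t^2).$$

Dividing by $t$ and letting $t\downarrow0$ yields $-(\bar u,k)\le c\|Sk\|$. Hence

$$(\bar u,v)=(\bar u,z)\|Sv\|_\infty-(\bar u,k)\le c\|Sv\|_\infty.$$

The same holds for $-v$, which proves (2.9).

By (2.3), it follows that $|(\bar u,v)|\le c\|v\|_q$ for each $q\in(n/2,2]$. Duality gives the claim for $\bar u$. It holds for $\bar w$ as well, since $\bar u-\bar w=d(\cdot,\bar y)$ is bounded. □

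## 3 The Discretized Problem $(\mathbb P_h)$

**Assumption 3.** *The meshes $\mathcal T_h$, $h\le1$, are conforming triangulations of $\bar\Omega$ into closed simplices. They are quasi-uniform: each simplex has diameter at most $h$ and contains a ball of radius $c_0h$, with a fixed $c_0>0$.*

Let $U_h$ be the space of continuous, piecewise affine functions on $\mathcal T_h$, and let $V_h:=U_h\cap V$. We denote nodal interpolation by $I_h$. From now on, second derivatives are taken elementwise.

### 3.1 The discrete Poisson problem

For $w\in L^2(\Omega)$, define $S_hw\in V_h$ by

$$(\nabla S_hw,\nabla\varphi_h)=(w,\varphi_h)\qquad\text{for all }\varphi_h\in V_h,$$

and put $E_h:=S-S_h$. The operators $S$, $S_h$ and $E_h$ are self-adjoint in $L^2(\Omega)$.

For $T\in\mathcal T_h$ and $v\in H^2(T)$, the interpolation estimate and the scaled Sobolev inequality read

$$\|\nabla(v-I_hv)\|_{L^2(T)}\le ch\|\nabla^2v\|_{L^2(T)}, \tag{3.1}$$

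$$\|v\|_{L^\infty(T)}\le ch^{-n/2}\big(\|v\|_{L^2(T)}+h^2\|\nabla^2v\|_{L^2(T)}\big). \tag{3.2}$$

Céa's lemma and the Aubin–Nitsche argument give

$$\|E_hw\|+h\|\nabla E_hw\|\le ch^2\|w\|. \tag{3.3}$$

For these facts see [8, Sections 3.1 and 3.2]. Since $\nabla^2E_hw=\nabla^2Sw$ on each simplex, (2.2), (3.2) and (3.3) imply

$$\|E_hw\|_\infty\le ch^{2-n/2}\|w\|. \tag{3.4}$$

### 3.2 An interior estimate

On $\bar\Omega_0$, the bound (3.4) improves with the integrability of $w$.

**Lemma 3.** *If $n=2$, let $2<p<\infty$ and $0<\theta<1$. If $n=3$, let $2<p<6$ and $\theta=0$. Then*

$$\|E_hw\|_{\infty,\Omega_0}\le ch^{2-n/p-\theta}\|w\|_p\qquad\text{for all }w\in L^p(\Omega).$$

*Proof.* Let $x_0\in\bar\Omega_0$ and choose $T\in\mathcal T_h$ containing $x_0$. No constant below depends on $x_0$. Take $\psi\in L^2(\Omega)$, vanishing outside $T$, with $\|\psi\|=1$ and $(E_hw,\psi)=\|E_hw\|_{L^2(T)}$. Put

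$$y:=Sw,\qquad g:=S\psi,\qquad e:=E_h\psi,\qquad\omega(x):=(h^2+|x-x_0|^2)^{1/2}.$$

Since $\omega\ge h$ and $|\nabla\omega|\le1$, the weight $\omega$ varies by at most a factor $2$ on each simplex. Galerkin orthogonality and (3.1) therefore give

$$|(\nabla e,\nabla v)|=|(\nabla e,\nabla(v-I_hv))|\le ch\,\|\omega\nabla e\|\,\|\omega^{-1}\nabla^2v\| \tag{3.5}$$

for every $v\in V\cap C(\bar\Omega)$ that is elementwise in $H^2$. We shall use this with $v=\omega^2e$ and with $v=y$.

*Step 1: the function $g$.* Let $s=2/\theta$ if $n=2$, and $s=6$ if $n=3$. Hölder's inequality and the embedding $V\hookrightarrow L^s(\Omega)$ give

$$\|\nabla g\|^2=(\psi,g)\le|T|^{1/2-1/s}\|g\|_s\le ch^{1-\theta}\|\nabla g\|,$$

so $\|\nabla g\|\le ch^{1-\theta}$. Let $\ell_i$ be the $i$-th component of $x-x_0$. Then $\ell_ig\in V$, $-\Delta(\ell_ig)=\ell_i\psi-2\partial_ig$, and $\|\ell_i\psi\|\le h$. By (2.2),

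$$\|\ell_i\nabla^2g\|\le\|\nabla^2(\ell_ig)\|+2\|\nabla g\|\le c(h+\|\nabla g\|).$$

As $\omega\le h+\sum_i|\ell_i|$ and $\|\nabla^2g\|\le c$, we obtain $\|\omega\nabla^2g\|\le ch^{1-\theta}$.

*Step 2: the error $e$.* On each simplex $\nabla^2e=\nabla^2g$, so the product rule gives

$$\omega^{-1}|\nabla^2(\omega^2e)|\le c\big(\omega|\nabla^2g|+|\nabla e|+h^{-1}|e|\big).$$

By Step 1 and (3.3), the right-hand side has $L^2$-norm at most $ch^{1-\theta}$. We integrate by parts, using $\Delta(\omega^2)=2n$, and then apply (3.5) and (3.3):

$$\|\omega\nabla e\|^2=(\nabla e,\nabla(\omega^2e))+n\|e\|^2\le ch^{2-\theta}\|\omega\nabla e\|+ch^4.$$

Hence $\|\omega\nabla e\|\le ch^{2-\theta}$.

*Step 3: conclusion.* By self-adjointness, (3.5) and Step 2,

$$\|E_hw\|_{L^2(T)}=(w,e)=(\nabla y,\nabla e)\le ch^{3-\theta}\|\omega^{-1}\nabla^2y\|.$$

Since $\omega\le2h$ on $T$, we also have $h^2\|\nabla^2E_hw\|_{L^2(T)}\le2h^3\|\omega^{-1}\nabla^2y\|$. Thus (3.2) gives

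$$|E_hw(x_0)|\le ch^{3-n/2-\theta}\|\omega^{-1}\nabla^2y\|. \tag{3.6}$$

Fix an open set $\Omega_1\supset\bar\Omega_0$ with $\bar\Omega_1\subset\Omega$, and define $q$ by $1/q=1/2-1/p$. The range of $p$ ensures $q>n$, so scaling gives $\|\omega^{-1}\|_{L^q(\mathbb R^n)}=ch^{n/q-1}$. Outside $\Omega_1$ we have $\omega^{-1}\le c$. By Hölder's inequality, (2.4) and (2.2),

$$\|\omega^{-1}\nabla^2y\|\le ch^{n/q-1}\|\nabla^2y\|_{L^p(\Omega_1)}+c\|\nabla^2y\|\le ch^{n/2-n/p-1}\|w\|_p.$$

Inserting this in (3.6) completes the proof. □

### 3.3 The discrete optimal control problem

For $u\in L^2(\Omega)$, the discrete state $y_h=G_h(u)\in V_h$ solves

$$(\nabla y_h,\nabla\varphi_h)+(d(\cdot,y_h),\varphi_h)=(u,\varphi_h)\qquad\text{for all }\varphi_h\in V_h. \tag{3.7}$$

It exists and is unique by Brouwer's theorem and the monotonicity of $d$. The argument for (2.5) applies to $G_h$ as well. With $f_h(u):=J(G_h(u),u)$, the discrete problem of [19] is

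$$\text{Minimize } f_h(u_h)\quad\text{subject to}\quad u_h\in U_h,\quad G_h(u_h)\ge y_c\text{ on }\bar\Omega_0. \tag{$\mathbb P_h$}$$

Local solutions are understood in the sense of $L^2(\Omega)$.

For $w\in L^2(\Omega)$ we set, in analogy with Section 2,

$$\Phi_h(w):=w+d(\cdot,S_hw),\qquad F_h(w):=J(S_hw,\Phi_h(w)),$$

$$K_h:=\{w\in L^2(\Omega):S_hw\ge y_c\text{ on }\bar\Omega_0\}.$$

By (3.7), $G_h(\Phi_h(w))=S_hw$, so that $F_h=f_h\circ\Phi_h$. The map $\Phi_h$ is a bijection of $L^2(\Omega)$ with inverse $u\mapsto u-d(\cdot,G_h(u))$. For fixed $h$ this inverse is continuous, because $G_h$ maps continuously into the finite-dimensional space $V_h$.

By (2.3) and (3.4), both $Sw$ and $S_hw$ are bounded in $L^\infty(\Omega)$, uniformly in $h$ and $w\in B_1$. Hence (2.1) and (3.3) yield

$$\|\Phi(w)-\Phi_h(w)\|+|F(w)-F_h(w)|\le c\|E_hw\|\le ch^2\qquad\text{for all }w\in B_1. \tag{3.8}$$

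## 4 Convergence Analysis

With $r$ from Lemma 1, consider the auxiliary problem

$$\text{Minimize }F_h(w)\quad\text{subject to}\quad w\in K_h\cap B_r. \tag{$\mathbb P_h^r$}$$

We first estimate the distance of its solutions from $\bar w$. Then we show that $\Phi_h$ maps them to local solutions of $(\mathbb P_h)$.

### 4.1 Auxiliary results

With $z$ from (2.8), define for $w\in L^2(\Omega)$

$$w^\sharp:=w+\|E_hw\|_{\infty,\Omega_0}\,z.$$

**Lemma 4.** *For all sufficiently small $h$ and all $w\in B_r$, we have $\|w^\sharp-w\|\le r$ and*

$$w\in K\ \Longrightarrow\ w^\sharp\in K_h,\qquad\qquad w\in K_h\ \Longrightarrow\ w^\sharp\in K.$$

*Proof.* For small $h$, estimate (3.4) gives the first assertion, and also $S_hz\ge1$ on $\bar\Omega_0$. On $\bar\Omega_0$ we then have

$$S_hw^\sharp\ge S_hw+|E_hw|\ge Sw,\qquad Sw^\sharp\ge Sw+|E_hw|\ge S_hw.\qquad\square$$

**Lemma 5.** *Let $\eta_h:=\|E_h\bar w\|_{\infty,\Omega_0}$. For all sufficiently small $h$, Problem $(\mathbb P_h^r)$ has a global solution, and every global solution $w_h$ satisfies*

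$$\|w_h-\bar w\|^2\le c\,(\eta_h+h^{4-n}). \tag{4.1}$$

*Proof.* The set $K_h\cap B_r$ is closed, convex and bounded, and it contains $\bar w^\sharp$ by Lemma 4. If $w_j\rightharpoonup w$ in $L^2(\Omega)$, then $S_hw_j\to S_hw$ uniformly, since $S_h$ has finite rank. Hence $\Phi_h(w_j)\rightharpoonup\Phi_h(w)$. So $F_h$ is weakly sequentially lower semicontinuous, and a minimizer exists.

Let $w_h$ be any minimizer and put $\tau:=\|E_hw_h\|_{\infty,\Omega_0}$. By Lemma 4, $w_h^\sharp\in K\cap B_{2r}$. The Lipschitz continuity of $F$, estimate (3.8) and the minimality of $w_h$ give

$$F(w_h^\sharp)\le F_h(w_h)+c(\tau+h^2)\le F_h(\bar w^\sharp)+c(\tau+h^2)\le F(\bar w)+c(\tau+\eta_h+h^2).$$

We apply (2.7) to $w_h^\sharp$. Since $\tau\|z\|\le r$, it follows that

$$\|w_h-\bar w\|^2\le2\|w_h^\sharp-\bar w\|^2+2\tau^2\|z\|^2\le c(\tau+\eta_h+h^2). \tag{4.2}$$

By the linearity of $E_h$ and (3.4),

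$$\tau\le\eta_h+ch^{2-n/2}\|w_h-\bar w\|.$$

Insert this in (4.2) and absorb the last term by Young's inequality. As $h^2\le h^{4-n}$, we obtain (4.1). □

### 4.2 The error estimate

The following result contains [19, Theorem 10].

**Theorem 1.** *Let Assumptions 1–3 hold. There is $h_0>0$ such that, for every $h\le h_0$, Problem $(\mathbb P_h)$ has a local solution $\bar u_h$ whose state $\bar y_h=G_h(\bar u_h)$ satisfies*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_\infty\le c_\varepsilon\,h^{2-n/2-\varepsilon}$$

*for every $\varepsilon>0$, with $c_\varepsilon$ independent of $h$. In particular, $\bar u_h\to\bar u$ in $L^2(\Omega)$ as $h\to0$.*

*Proof.* Take $w_h$ from Lemma 5 and set $\bar u_h:=\Phi_h(w_h)$, so that $\bar y_h=S_hw_h$. Lemma 1 and the estimates (3.8), (2.3), (3.4) and (4.1) give

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_\infty\le c\big(\|w_h-\bar w\|+h^{2-n/2}\big)\le c\big(\sqrt{\eta_h}+h^{2-n/2}\big). \tag{4.3}$$

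By Lemma 2, we may apply Lemma 3 to $\bar w$ with $n/p+\theta$ arbitrarily close to $n-2$. Thus $\eta_h\le c_\varepsilon h^{4-n-2\varepsilon}$, and the error estimate follows.

It remains to show that $\bar u_h$ is a local solution of $(\mathbb P_h)$. By (4.1), $w_h$ lies in the interior of $B_r$ for small $h$. Let $u\in L^2(\Omega)$ satisfy $G_h(u)\ge y_c$ on $\bar\Omega_0$. If $u$ is close enough to $\bar u_h$, the continuity of $\Phi_h^{-1}$ gives $\Phi_h^{-1}(u)\in K_h\cap B_r$. Therefore

$$f_h(u)=F_h(\Phi_h^{-1}(u))\ge F_h(w_h)=f_h(\bar u_h). \tag{4.4}$$

Finally, let $u^\perp$ be the component of $\bar u_h$ that is $L^2$-orthogonal to $V_h$. By (3.7), the controls $\bar u_h-tu^\perp$ all have the discrete state $\bar y_h$, and so

$$f_h(\bar u_h-tu^\perp)=f_h(\bar u_h)-\frac\nu2\,t(2-t)\|u^\perp\|^2.$$

For small $t>0$, this agrees with (4.4) only if $u^\perp=0$. Hence $\bar u_h\in V_h\subset U_h$. It is feasible because $w_h\in K_h$, and locally optimal by (4.4). □

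## 5 Second Order Conditions for $(\mathbb P_h)$

The change of variables also gives a short proof of the stability result [19, Theorem 11]. In this section only, we require the smoothness assumed there.

**Assumption 4.** *The function $d$ is twice continuously differentiable in its second variable, $d_{yy}(\cdot,0)\in L^\infty(\Omega)$, and $d_{yy}$ satisfies a condition of the form (2.1).*

The map $y\mapsto d(\cdot,y)$ is then of class $C^2$ in $L^\infty(\Omega)$ [22, Section 4.3], so $\Phi$ and $\Phi_h$ are of class $C^2$. The derivative $\Phi'(w)=I+d_y(\cdot,Sw)S$ is a compact perturbation of the identity. It is injective, as one sees by testing $\Phi'(w)k=0$ with $Sk$ and using $d_y\ge0$. The same applies to $\Phi_h'(w)$. Thus $\Phi$ and $\Phi_h$ are $C^2$-diffeomorphisms, and $G$ and $G_h$ are of class $C^2$.

For a finite Borel measure $\mu$ on $\bar\Omega_0$, define the Lagrangian

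$$\mathcal L(u,\mu):=f(u)+\int_{\bar\Omega_0}(y_c-G(u))\,d\mu,$$

and define $\mathcal L_h$ in the same way from $f_h$ and $G_h$. Primes on $\mathcal L$ and $\mathcal L_h$ denote derivatives with respect to $u\in L^2(\Omega)$. The equations $\mathcal L'=0$ and $\mathcal L_h'=0$ below express the adjoint and gradient equations of the usual optimality systems.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\bar u_h$ be the controls constructed in Theorem 1. Suppose that, for some measure $\bar\mu$ and some $\alpha>0$,*

$$\mathcal L'(\bar u,\bar\mu)=0,\qquad\mathcal L''(\bar u,\bar\mu)v^2\ge\alpha\|v\|^2\quad\text{for all }v\in L^2(\Omega).$$

*Then, for all sufficiently small $h$ and every measure $\bar\mu_h$ with $\mathcal L_h'(\bar u_h,\bar\mu_h)=0$,*

$$\mathcal L_h''(\bar u_h,\bar\mu_h)v^2\ge\frac\alpha2\|v\|^2\quad\text{for all }v\in L^2(\Omega).$$

*Proof.* Put $A:=\Phi'(\bar w)$ and $A_h:=\Phi_h'(w_h)$. The function $w\mapsto\mathcal L(\Phi(w),\bar\mu)-F(w)$ is affine, and so is its discrete counterpart. Since the first derivatives of the Lagrangians vanish, the chain rule gives

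$$\mathcal L''(\bar u,\bar\mu)v^2=F''(\bar w)(A^{-1}v)^2,\qquad\mathcal L_h''(\bar u_h,\bar\mu_h)v^2=F_h''(w_h)(A_h^{-1}v)^2. \tag{5.1}$$

Here $Ak=k+d_y(\cdot,\bar y)Sk$ and

$$F''(\bar w)k^2=\|Sk\|^2+\nu\|Ak\|^2+\nu\big(\bar u,d_{yy}(\cdot,\bar y)(Sk)^2\big).$$

The same formulas hold for $A_h$ and $F_h''(w_h)$, with $S_h,\bar y_h,\bar u_h$ in place of $S,\bar y,\bar u$.

By (3.4), $S_h\to S$ in the operator norm from $L^2(\Omega)$ to $L^\infty(\Omega)$. By Theorem 1, $\bar y_h\to\bar y$ uniformly and $\bar u_h\to\bar u$ in $L^2(\Omega)$. Hence $A_h\to A$, $A_h^{-1}\to A^{-1}$ and $F_h''(w_h)\to F''(\bar w)$ in norm. For small $h$, the two quadratic forms in (5.1) therefore differ by at most $\frac\alpha2\|v\|^2$. □

## 6 A Refinement in Three Dimensions

The loss of $\varepsilon$ in Theorem 1 comes only from the bound on $\eta_h$. For $n=3$ it can be avoided by using (2.9) more carefully.

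**Corollary 1.** *Let Assumptions 1–3 hold with $n=3$. The local solutions constructed in Theorem 1 satisfy*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_\infty\le ch^{1/2}.$$

*Proof.* For $\lambda>0$, let $D:=\{|\bar u|>\lambda\}$ and $v:=\operatorname{sign}(\bar u)\mathbf 1_D$. By the maximum principle,

$$|Sv(x)|\le\frac1{4\pi}\int_D\frac{d\xi}{|x-\xi|}\le c|D|^{2/3},$$

where the last bound follows by splitting the integral at $|x-\xi|=|D|^{1/3}$. Now (2.9) gives $\lambda|D|\le c|D|^{2/3}$, that is, $|D|\le c\lambda^{-3}$. Since $\bar u-\bar w$ is bounded and $|\Omega|<\infty$, also

$$|\{|\bar w|>\lambda\}|\le c\lambda^{-3}\qquad\text{for all }\lambda>0.$$

Write $\bar w=w_1+w_2$ with $w_1:=\bar w\,\mathbf 1_{\{|\bar w|>1/h\}}$. Integrating the distribution function yields

$$\|w_1\|^2\le ch+c\int_{1/h}^\infty\lambda^{-2}\,d\lambda\le ch,\qquad\|w_2\|_4^4\le c\int_0^{1/h}d\lambda=ch^{-1}.$$

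We apply (3.4) to $w_1$, and Lemma 3 with $p=4$ to $w_2$. This gives

$$\eta_h\le ch^{1/2}\|w_1\|+ch^{5/4}\|w_2\|_4\le ch,$$

and (4.3) proves the assertion. □
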